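# The Exact Power of Contrast: Sharp Recovery Limits for Contrastive Learning and Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contrastive learning with random masking is known to outperform autoencoders in a spiked covariance model when the signal is weak, the noise has an eigengap, and the sample size far exceeds the dimension. We replace these conditional bounds by exact limits, for sub-Gaussian data and any sublinear number of features. (i) We find the recovery threshold, feature recovery error and downstream risk of both methods. (ii) For generic features, masking has a strictly lower threshold and strictly better limits under every heteroskedastic noise profile and at every sample-to-dimension ratio. The gap in sample complexity can be exponential. (iii) We find the optimal coordinatewise augmentation. With one Gaussian feature, it makes contrastive learning asymptotically optimal among all representation learners, linear or not.

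## 1 Introduction

Self-supervised methods learn features either by reconstructing the input or by contrasting augmented views of it. Ji, Deng, Nakada, Zou and Zhang (2023) compared the two principles for linear encoders. They observe $n$ samples in $\mathbb R^d$, each the sum of a signal in an $r$-dimensional subspace $U$ and noise with unequal coordinate variances. Their main result, for incoherent $U$ and $n>d\gg r$, is

$$\mathbb E\|\sin\Theta(U,U_{\rm CL})\|_F\lesssim \frac{r^{3/2}\log d}{d}+\sqrt{\frac{dr}{n}},\qquad \mathbb E\|\sin\Theta(U,U_{\rm AE})\|_F\ge c\sqrt r. \tag{1}$$

The first bound is informative only when $n\gg d$. The second requires a sufficiently weak signal and a constant gap between the $r$-th and $(r+1)$-th largest noise variances. It therefore does not cover variances spread over an interval. *Is contrast better in general, or only where the autoencoder collapses? And how far is it from the best possible method?*

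We answer both questions. Theorem 1 sharpens both halves of (1) to asymptotic equalities. Theorem 2 gives exact limits when $n$ is proportional to $d$, including $n<d$. Theorem 3 deduces that masking wins without an eigengap, a weak signal or a large ratio $n/d$. Theorem 4 shows that masking can itself be improved, up to the information-theoretic limit.

### 1.1 Related Works

Ji et al. (2023) identified masked contrastive learning with diagonal-deletion PCA, an estimator also analyzed by Cai et al. (2021). Zhang, Cai and Wu (2022), Zhou and Chen (2023), and Li and Shkolnik (2024) remove its bias by modifying the algorithm. These results are rates with unspecified constants, so they cannot rank methods when $n\asymp d$. Exact limits for ordinary PCA of fixed rank are classical (Benaych-Georges and Nadakuditi, 2012; Bai and Yao, 2012), and we claim no novelty for that special case.

The closest comparison is by Medina Moreira, Bardone and Zdeborová (2026). For $r=1$, they prove that a masked autoencoder has positive overlap with the signal when $n/d$ is large enough, under noise for which PCA always fails. Their exact thresholds and learning curves are replica predictions. Wortsman et al. (2026) find a phase transition for a different estimator, masked ridge regression. Sun (2026) studies partial diagonal deletion in fixed dimension, with the PCA subspace as the target.

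Zhang and Mondelli (2024) determined the Bayes error for $r=1$, and we use their formula as the converse in Theorem 4. Their spectral estimator attains it under an edge-regularity assumption and a spectral-gap condition that they check numerically. For diagonal noise, our contrastive estimator needs neither.

Our proofs reduce a diagonally shifted sample covariance matrix to the exact separation theorem of Bai and Silverstein (1999). We then obtain eigenvectors by differentiating eigenvalues, a known device used for instance by Bandeira et al. (2024).

### 1.2 Outline

Section 2 describes the loss and the data. Section 3 compares contrastive learning with autoencoders, and Section 4 optimizes the augmentation. The proofs are in the appendices.

### 1.3 Notations

We write $\lambda_j(A)$ for the $j$-th largest eigenvalue of $A$, $\|A\|$ for its spectral norm, and $D(A)$ for its diagonal part. For $d\times r$ matrices $U,V$ with orthonormal columns, $\|\sin\Theta(U,V)\|_F^2=r-\|U^\top V\|_F^2$. We set $P=UU^\top$ and $I(U)=\max_iP_{ii}$. For a measure $\mu$ we write $\mu(f)=\int f(v)\,\mu(dv)$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

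## 2 Setup

### 2.1 Data Generating Process

We observe $n$ independent copies $X=[x_1,\dots,x_n]$ of

$$x=Uz+\xi,\qquad \operatorname{Cov}(z)=\nu^2I_r,\qquad \operatorname{Cov}(\xi)=\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2).$$

Put $\Sigma_x=\nu^2P+\Sigma$, and let $\sigma_{(j)}^2$ be the $j$-th largest variance.

**Assumption 1 (Regularity).** The variables $z_k/\nu$ and $\xi_i/\sigma_i$ are independent, centered and uniformly sub-Gaussian. The variances lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$. Moreover $\nu^2\to\theta\in(0,\infty)$ and $I(U)\to0$.

This assumption is in force throughout. It implies $r=o(d)$. Independence of the coordinates is also used in the proofs of (1).

A downstream task has label $\langle z,w\rangle/\nu$ plus independent noise of variance $\sigma_\epsilon^2$, where $\|w\|=1$. The best linear head on the features $V^\top x$ has squared risk $1+\sigma_\epsilon^2-\mathcal E(V,w)$, where

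$$\mathcal E(V,w)=\nu^2\,w^\top U^\top V(V^\top\Sigma_xV)^{-1}V^\top Uw$$

is the *explained variance*.

### 2.2 Augmented Pairs and the Contrastive Loss

Let $S=XX^\top/n$ and $N=\sum_{i\ne j}x_ix_j^\top/(n(n-1))$. Then $\hat S=S-N$ is the usual centered sample covariance.

**Definition 1 (Coordinatewise Augmentation).** Given a continuous *profile* $\phi:(0,\infty)\to[0,\infty)$, the two views of $x$ are $Ax$ and $(I-A)x$, where

$$A=\operatorname{diag}\big((1+c_i\varepsilon_i)/2\big),\qquad c_i^2=\phi(S_{ii})/S_{ii},$$

and the $\varepsilon_i$ are independent random signs. If $S_{ii}=0$, take $c_i=\phi(0)=0$.

The profile $\phi(v)=v$ is random masking. We use the loss of Ji et al. (2023), averaged over the augmentation as in their analysis. Since the two views sum to $x$, it reads

$$\mathcal L(W)=-\frac1n\sum_i\mathbb E_A\langle WAx_i,W(I-A)x_i\rangle+\sum_{i\ne j}\frac{\langle Wx_i,Wx_j\rangle}{4n(n-1)}+\frac\kappa2\|WW^\top\|_F^2$$

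for $W\in\mathbb R^{r\times d}$ and $\kappa>0$. Because $\mathbb E[A_{ii}(1-A_{jj})]=(1-c_i^2\mathbf 1_{i=j})/4$,

$$\mathcal L(W)=\frac\kappa2\Big\|W^\top W-\frac{M_\phi}{4\kappa}\Big\|_F^2+\text{const},\qquad M_\phi=\hat S-\phi(D(S)).$$

Let $U_\phi$ be any orthonormal system of $r$ top eigenvectors of $M_\phi$. If $\lambda_r(M_\phi)>0$, which holds w.h.p. in all our theorems, the row space of every minimizer is spanned by such a system.

Masking gives $U_{\rm CL}$. The profile $\phi=0$ gives PCA, which is the linear autoencoder $U_{\rm AE}$. The profiles $\phi_t(v)=tv$, $0\le t\le1$, interpolate between them.

## 3 Comparison of Contrastive Learning and Autoencoders

### 3.1 Feature Recovery from Large Samples

We begin in the regime covered by (1).

**Theorem 1 (Exact Error for Large Samples).** *Let $n/d\to\infty$.*

*(i) With $b(U)=\|(I-P)D(P)U\|_F$,*

$$\mathbb E\|\sin\Theta(U,U_{\rm CL})\|_F^2=(1+o(1))\left[b(U)^2+\frac{\operatorname{tr}(\Sigma)\,\big(r\nu^2+\operatorname{tr}(U^\top\Sigma U)\big)}{n\nu^4}\right].$$

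*(ii) If $\liminf(\sigma^2_{(r)}-\sigma^2_{(r+1)})>\theta$, then $\mathbb E\|\sin\Theta(U,U_{\rm AE})\|_F^2=(1-o(1))r$.*

Appendix A.1 contains the proof. Subtracting a multiple of the identity from $D(P)$ does not change $b(U)$. Hence $b(U)\le\sqrt r\,I(U)/2$, which recovers the first bound in (1) under its hypothesis $I(U)\lesssim r\log d/d$.

The bias vanishes when the $P_{ii}$ are equal. For uniformly random $U$, we have $P_{11}\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$, and so

$$\mathbb E\,b(U)^2\le d\,\mathbb E[P_{11}(P_{11}-r/d)^2]=O(r^2/d^2).$$

The typical bias is thus $O(r/d)$, rather than $r^{3/2}\log d/d$.

### 3.2 Feature Recovery and Downstream Performance from Proportional Samples

**Assumption 2 (Limiting Profiles).** We have $d/n\to\gamma\in(0,\infty)$. There are probability measures $\mu,\omega$ such that, for every continuous $f$,

$$d^{-1}\operatorname{tr}f(\Sigma)\to\mu(f),\qquad \|U^\top f(\Sigma)U-\omega(f)I_r\|\to0.$$

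Here $\mu$ is the distribution of noise levels, and $\omega$ records how the signal energy is spread over them. For $r=1$, both measures exist along subsequences. For uniformly random $U$ with $r=o(d)$, concentration on the sphere and a net of size $9^r$ give $\omega=\mu$. In that case $I(U)\to0$ as well, by the Beta tail bound.

Let $K=\operatorname{supp}\mu\cup\operatorname{supp}\omega$. We say there are *no isolated variances* if $\max_i\operatorname{dist}(\sigma_i^2,K)\to0$. A profile is *admissible* if $\phi(v_0)\le v_0$ for some $v_0\in\operatorname{supp}\mu$. This prevents the encoder from collapsing, and holds for every $\phi_t$.

**Definition 2 (Recovery Solution).** A pair $(a,\lambda)$ is a *recovery solution* if

$$g(v)=\frac{a}{\lambda+\phi(v)-av}$$

is finite and positive on $K$, and

$$\theta\,\omega(g)=1,\qquad a=1+\gamma\mu(vg),\qquad \chi:=\gamma\mu(v^2g^2)<1. \tag{2}$$

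Given such a solution, set

$$R=\frac{1-\chi}{1+\theta\omega(vg^2)},\qquad \Psi=\Big(\theta^2\omega(g^2)+\frac{\gamma\theta\,\mu(vg^2)}{R}\Big)^{-1}, \tag{3}$$

$$F_d(y)=\Big(1-\tfrac1r\,\#\{i:a\sigma_i^2-\phi(\sigma_i^2)>y\}\Big)_+.$$

The factor $F_d(\lambda)$ is the share of the $r$ learned features that is not spent on exceptionally noisy coordinates.

**Theorem 2 (Exact Limits and Sharp Threshold).** *Suppose Assumption 2 holds and $\phi$ is admissible. There is $\theta_c(\phi)\in[0,\infty)$, depending only on $\phi,\gamma,\mu,\omega$, such that a recovery solution exists if and only if $\theta>\theta_c(\phi)$. The solution is unique.*

*(i) If $\theta<\theta_c(\phi)$, then $\|U^\top U_\phi\|_F^2/r\to0$ in probability. In this case we set $\Psi=R=0$.*

*(ii) If $\theta>\theta_c(\phi)$, then for every $\epsilon>0$, w.h.p.,*

$$F_d(\lambda-\epsilon)\Psi-\epsilon\le\|U^\top U_\phi\|_F^2/r\le F_d(\lambda+\epsilon)\Psi+\epsilon.$$

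*(iii) If $\theta\ne\theta_c(\phi)$ and there are no isolated variances, then in probability*

$$\|U_\phi^\top PU_\phi-\Psi I_r\|\to0,\qquad \sup_{\|w\|=1}|\mathcal E(U_\phi,w)-R|\to0.$$

*For $\theta>\theta_c(\phi)$, this needs only $\limsup\max_i(a\sigma_i^2-\phi(\sigma_i^2))<\lambda$.*

Appendix A.2 contains the proof and a formula for $\theta_c$. Part (iii) determines every principal angle and the risk of every downstream task.

### 3.3 The Advantage of Contrast

**Assumption 3 (Signal Placement).** The measure $\omega$ has a density $\varrho$ with respect to $\mu$, and $\varrho(v)/v$ is nonincreasing.

In words, noisier coordinates do not have a higher signal-to-noise ratio. Uniformly random features satisfy this for every $\mu$.

**Theorem 3 (Contrast Dominates Reconstruction).** *Suppose Assumptions 2 and 3 hold and $\mu$ is not a point mass. Let $0\le t_0<t_1\le1$.*

*(i) $\theta_c(\phi_{t_1})<\theta_c(\phi_{t_0})$.*

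*(ii) If $\theta>\theta_c(\phi_{t_0})$, then $\Psi(\phi_{t_1})>\Psi(\phi_{t_0})$ and $R(\phi_{t_1})>R(\phi_{t_0})$.*

*(iii) For every $\theta\ne\theta_c(\phi_{t_0})$, with or without isolated variances,*

$$\|\sin\Theta(U,U_{\phi_{t_1}})\|_F^2\le\|\sin\Theta(U,U_{\phi_{t_0}})\|_F^2+o_P(r).$$

Appendix A.3 contains the proof. The choice $t_0=0$, $t_1=1$ compares the two estimators in (1). There is always a range of signal strengths between their thresholds. Above both thresholds, masking has the better feature recovery limit and the better downstream limit. If $\mu=\omega$ is a point mass, then $g=1/\theta$ and the limits coincide.

**Remark 1 (An exponential gap).** Let $\mu=\omega$ be uniform on $[1,2]$, with no isolated variances. Contrastive learning has $\Psi>0$ whenever $1/\gamma\ge3/\theta^2$. The autoencoder has $\Psi=0$ whenever $1/\gamma\le4\sinh^2(1/(2\theta))$. At $\theta=0.1$, the former succeeds with $300d$ samples, while the latter still fails with $22{,}000d$.

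**Remark 2 (Assumption 3 cannot be dropped).** Let $\mu=(\delta_1+\delta_2)/2$ and $\omega=\delta_2$, so that the signal lies on the noisier half of the coordinates. Whenever masking has a recovery solution, the autoencoder has one with strictly larger $\Psi$ and $R$.

Both remarks are verified in Appendix A.3.

## 4 The Impact of the Augmentation

Masking deletes the diagonal exactly. It turns out to be better to penalize noisy coordinates more heavily.

Let $\omega=\mu$ and $\theta_*=\sqrt{\gamma/\mu(v^{-2})}$. For $\theta\le\theta_*$ put $R_*=0$. For $\theta>\theta_*$, let $R_*\in(0,1)$ be the unique root of

$$(1-R)\,\theta^2\,\mu\Big(\frac1{\gamma v^2+\theta Rv}\Big)=1, \tag{4}$$

whose left side is strictly decreasing in $R$. With $v_0=\min\operatorname{supp}\mu$, define

$$g_*(v)=\frac{(1-R_*)\theta}{\gamma v^2+\theta R_*v},\qquad a_*=1+\gamma\mu(vg_*),$$

$$Q(v)=a_*v+\frac{a_*}{g_*(v)},\qquad \phi_*=(Q-Q(v_0))_+.$$

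Thus $\phi_*$ is the positive part of a quadratic polynomial. Its coefficients depend on $\theta$, $\gamma$ and $\mu$.

**Theorem 4 (Optimal Augmentation).** *Suppose Assumption 2 holds with $\omega=\mu$.*

*(i) Every admissible profile has $\theta_c(\phi)\ge\theta_*$ and $R(\phi)\le R_*$.*

*(ii) If $\theta>\theta_*$, then $\sup_{\|w\|=1}|\mathcal E(U_{\phi_*},w)-R_*|\to0$ in probability, with or without isolated variances. If $\mu$ is not a point mass, no $\phi_t$ has $R(\phi_t)=R_*$.*

*(iii) Let $x=\sqrt\theta\,uz+\xi$, where $z\sim N(0,1)$, $\xi\sim N(0,\Sigma)$, and $u\sim N(0,I_d/d)$ is drawn once. Suppose there are no isolated variances. Then every square-integrable feature $\hat f:\mathbb R^d\to\mathbb R$ learned from $X$ satisfies*

$$\limsup\ \mathbb E\big[\operatorname{Corr}^2(\hat f(x),z\mid X,u)\big]\le R_*,$$

*where $(x,z)$ is a fresh sample. For $\theta>\theta_*$, contrastive learning with $\phi_*$ attains equality.*

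Appendix B contains the proof. The competitors in (iii) may know $\Sigma$ and $\theta$. They include every nonlinear autoencoder with a one-dimensional code and a linear head.

## 5 Conclusion

For generic features, the advantage of contrast over reconstruction holds under every heteroskedastic noise profile, and it increases as the two views move from identical to disjoint. A quadratic augmentation profile does better still. Our statements are asymptotic and leave out the critical value $\theta=\theta_c$. The optimal profile uses the signal strength, and its optimality among all learners is proved only for $r=1$.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Theorem 1

**(i)** For masking, $M_\phi=\nu^2P+E$, where

$$E=-\nu^2D(P)+Z,\qquad Z=(S-\Sigma_x)-N-D(S-\Sigma_x),\qquad \mathbb EZ=0.$$

Let $V_\perp$ and $\Lambda_\perp$ hold the bottom $d-r$ eigenvectors and eigenvalues of $M_\phi$, and put $G=V_\perp^\top U$. Weyl's inequality gives $\|\Lambda_\perp\|\le\|E\|$. Expanding $V_\perp^\top M_\phi U=\Lambda_\perp G$ gives

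$$\nu^2G-\Lambda_\perp G+GU^\top EU=-V_\perp^\top(I-P)EU.$$

If $\|E\|\le\nu^2/4$, this yields $\|G\|\le2\|E\|/\nu^2$. On the range of $I-P$, the singular values of $V_\perp^\top$ lie in $[\sqrt{1-\|G\|^2},1]$. Hence

$$\|G\|_F=(1+O(\|E\|))\,\nu^{-2}\|(I-P)EU\|_F. \tag{5}$$

Let $\bar x$ be the sample mean. The standard sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1), together with $\|N\|\le2\|\bar x\|^2+\|S\|/(n-1)$, gives $\mathbb E\|Z\|^{12}=O((d/n)^6)$. So $\|Z\|\le(d/n)^{1/4}$ outside an event of probability $O((d/n)^3)$.

Outside that event $\|E\|=o(1)$ uniformly. By Cauchy–Schwarz, the event itself contributes $o(rd/n)$ to both $\mathbb E\|G\|_F^2$ and $\mathbb E\|(I-P)EU\|_F^2$. By (5), it remains to evaluate

$$\mathbb E\|(I-P)EU\|_F^2=\nu^4b(U)^2+\mathbb E\|(I-P)ZU\|_F^2.$$

Two of the three parts of $Z$ are negligible. First, $\mathbb E\|D(S-\Sigma_x)U\|_F^2=\sum_i\operatorname{Var}(S_{ii})P_{ii}=O(r/n)$. Second, summands of $N$ with different unordered index pairs are uncorrelated, so $\mathbb E\|NU\|_F^2=O(dr/n^2)$. For the remaining part,

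$$n\,\mathbb E\|(I-P)(S-\Sigma_x)U\|_F^2=\mathbb E\big[\|(I-P)x\|^2\|U^\top x\|^2\big]+O(r).$$

The two quadratic forms have means $\operatorname{tr}\Sigma+O(r)$ and $r\nu^2+\operatorname{tr}(U^\top\Sigma U)$. By independence of the coordinates, their variances are $O(d)$ and $O(r)$, so their covariance is $o(dr)$. This proves (i).

**(ii)** Let $V=U_{\rm AE}$, and let $J$ index the $r$ largest variances. Put $\Delta=\sigma^2_{(r)}-\sigma^2_{(r+1)}$ and $y=r^{-1}\sum_{i\notin J}\|V^\top e_i\|^2$. Then

$$\operatorname{tr}(V^\top\Sigma V)\le\sum_{i\in J}\sigma_i^2-r\Delta y,\qquad \|U^\top V\|_F\le\sqrt{rI(U)}+\sqrt{ry}.$$

Optimality of $V$ gives $\operatorname{tr}(V^\top\Sigma_xV)\ge\sum_{i\in J}\sigma_i^2-2r\|\hat S-\Sigma_x\|$. Combining these,

$$(\Delta-\nu^2)y\le3\nu^2\sqrt{I(U)}+2\|\hat S-\Sigma_x\|=o_P(1).$$

Thus the bounded variable $\|U^\top V\|_F^2/r$ tends to zero in probability, and hence in mean. ∎

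### A.2 Proof of Theorem 2

Bernstein's inequality and $I(U)\to0$ give $\max_i|S_{ii}-\sigma_i^2|=o_P(1)$. Hence $\|M_\phi-M(0)\|=o_P(1)$, where

$$M(\eta)=\hat S-\phi(\Sigma)+\eta_1P+\eta_2\Sigma.$$

We locate the top eigenvalues of $M(\eta)$ for small fixed $\eta\in\mathbb R^2$, and then differentiate in $\eta$.

For $a>1$, put $f_a(v)=(a+\eta_2)v-\phi(v)$ and $m(a)=\max_Kf_a$. Define

$$\ell(a)=\inf\Big\{y>m(a):\ \frac1a+\gamma\mu\Big(\frac v{y-f_a}\Big)\le1\Big\},$$

$$q(a)=\inf\Big\{y>m(a):\ (a\theta+\eta_1)\,\omega\Big(\frac1{y-f_a}\Big)\le1\Big\}.$$

The constraints defining $\ell$ are jointly convex in $(a,y)$. So $\ell$ is finite and convex, and it tends to infinity as $a\downarrow1$ and as $a\to\infty$. At $\eta=0$, admissibility gives $\ell(a)\ge(a-1)v_0$, and therefore $\min\ell>0$. The perturbation changes $\ell$ by at most $|\eta_2|v_+$.

The function $q$ has difference quotients in $[v_-,v_++\theta]$. The upper bound holds because the harmonic mean $1/\omega(1/(y-f_a))$ increases at rate at least one in $y$. In particular, $q$ is continuous and strictly increasing.

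Finally, set

$$L(\eta)=\inf_{a>1}\max\{\ell(a),q(a)\},\qquad e_j=\inf_{a>1}\max\{\ell(a),\lambda_j(f_a(\Sigma))\}.$$

The number $e_j$ does not depend on $\eta_1$, and is $v_+$-Lipschitz in $\eta_2$.

**Lemma 1 (Eigenvalue locations).** *For each sufficiently small $\eta$ and each deterministic sequence $j\le r$,*

$$\lambda_j(M(\eta))=\max\{L(\eta),e_j\}+o_P(1).$$

*Proof.* **Step 1. A population matrix.** Let $b_j(a)=\lambda_j(f_a(\Sigma)+(a\nu^2+\eta_1)P)$. We claim that

$$b_j(a)=\max\{q(a),\lambda_j(f_a(\Sigma))\}+o(1). \tag{6}$$

Fix $\epsilon>0$ and let $J=\{i:f_a(\sigma_i^2)>m(a)+\epsilon\}$. Apply Assumption 2 to a continuous cutoff vanishing on $K$. It shows that zeroing the rows of $U$ in $J$ changes $U$ by $o(1)$ in spectral norm. After this change, the matrix defining $b_j(a)$ is block diagonal.

Let $y>m(a)+\epsilon$. By the Schur complement, the number of eigenvalues of the $J^c$ block above $y$ equals the number of eigenvalues above one of

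$$(a\nu^2+\eta_1)\,U_{J^c}^\top\big(y-f_a(\Sigma)_{J^c}\big)^{-1}U_{J^c}=(a\theta+\eta_1)\,\omega\Big(\frac1{y-f_a}\Big)I_r+o(1).$$

For large $d$, this number is $0$ if $y>q(a)$ and $r$ if $y<q(a)$. Also $b_j(a)\ge\lambda_j(f_a(\Sigma))$. Since $\epsilon$ is arbitrary, this proves the upper bound in (6), and the lower bound when $q(a)>m(a)$.

If $q(a)=m(a)$, it suffices to show $\lambda_r(f_a(\Sigma))\ge m(a)-o(1)$. This holds because every neighborhood of a point of $K$ eventually contains at least $r$ variances. For a point of $\operatorname{supp}\mu$, use $r=o(d)$. For a point of $\operatorname{supp}\omega$, note that $U^\top f(\Sigma)U$ eventually has rank $r$ for any bump function $f$ around it.

**Step 2. Reduction to a sample covariance matrix.** It suffices to argue along subsequences. By Arzelà–Ascoli, we may assume that the increasing functions $a\mapsto\lambda_j(f_a(\Sigma))$ converge locally uniformly to some $e(a)$. Then $b_j\to b:=\max\{q,e\}$. Since $q$ and $e$ both increase,

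$$\bar L:=\inf_{a>1}\max\{\ell(a),b(a)\}=\max\{L(\eta),\lim e_j\}.$$

Indeed, the smaller of the minimizers of the two problems on the right attains the left side.

As $\min\ell>0$, for small $\eta$ and all $y$ near $\bar L$ the matrix

$$B_y=yI+\phi(\Sigma)-\eta_2\Sigma-\eta_1P$$

is uniformly positive definite, with or without its last term. Write $X=\Gamma Y$, where $\Gamma=[\nu U,\Sigma^{1/2}]$ and $Y$ has independent standardized entries. Put $T=\Gamma^\top B_y^{-1}\Gamma$.

Perturbations of rank $O(r)$ do not affect limiting spectral distributions. So that of $T$ is the law of $v/(y+\phi(v)-\eta_2v)$ under $\mu$. The function $\psi$ of Lemma 3 in Appendix C is therefore

$$\psi(1/a)=\frac1a+\gamma\mu\Big(\frac v{y-f_a}\Big).$$

The matrix $\mathcal G(T)$ of that lemma has the same nonzero eigenvalues as $B_y^{-1/2}\hat SB_y^{-1/2}$. Likewise $T$ has those of $B_y^{-1/2}\Sigma_xB_y^{-1/2}$. By Sylvester's law of inertia,

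$$\lambda_j(T)<1/a\iff b_j(a)<y,$$

and $\lambda_j(\mathcal G(T))-c$ has the same sign as $\lambda_j(\hat S-cB_y)$ for every $c>0$. Note also that $\hat S-B_y=M(\eta)-yI$. For fixed $y$, pass to a further subsequence with $\lambda_j(T)\to\beta$.

**Step 3. The two bounds.** Let $y>\bar L$. Choose $a<a'$ with $\ell(a)<y$ and $b(a')<y$. Then $\beta\le1/a'<1/a$ and $\psi(1/a)<1$. By Lemma 3, w.h.p. $\lambda_j(\mathcal G(T))<1$, that is, $\lambda_j(M(\eta))<y$.

Now let $y<\bar L$, and suppose $\psi(\alpha)<1$ for some $\alpha>\beta$. As $\psi(\alpha)>\alpha$, we have $a=1/\alpha>1$. Also $m(a)\le b(a)\le y$. Every $y'>y$ is then feasible for $\ell(a)$, so $\ell(a)\le y$. This contradicts $y<\bar L$. Lemma 3 therefore gives $\lambda_j(\mathcal G(T))\ge1-o_P(1)$, and so $\lambda_j(M(\eta))\ge y-o_P(1)$. ∎

In particular, $\lambda_r(M_\phi)\ge\min\ell-o_P(1)$ is positive w.h.p. At $\eta=0$, let $a_c$ be the least minimizer of $\ell$. Define, with $1/\infty=0$,

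$$\theta_c(\phi)=\Big[a_c\,\omega\Big(\frac1{\ell(a_c)-f_{a_c}}\Big)\Big]^{-1}.$$

**Lemma 2 (The scalar problem).** *A recovery solution exists if and only if $\theta>\theta_c$. It is then unique, $\ell'(a)<0$, and*

$$L(\eta)=\lambda+\Psi\eta_1+\theta\Psi(R^{-1}-1)\eta_2+O(\|\eta\|^2). \tag{7}$$

*If $\theta<\theta_c$, then $L(\eta_1,0)=\min\ell$ for all small $\eta_1$.*

*Proof.* For $\eta_2=0$, monotone convergence shows that $q(a_c)\le\ell(a_c)$ exactly when $\theta+\eta_1/a_c\le\theta_c$. This proves the last claim.

Take $\eta=0$ and $\theta>\theta_c$. On $(1,a_c]$, the function $\ell$ decreases strictly from infinity, while $q$ increases. They cross at a unique $a<a_c$, with common value

$$\lambda>\ell(a_c)\ge m(a_c)>m(a).$$

Both defining constraints are therefore equalities at $y=\lambda$:

$$\frac1a+\gamma\mu\Big(\frac v{y-f_a}\Big)=1,\qquad (a\theta+\eta_1)\,\omega\Big(\frac1{y-f_a}\Big)=1. \tag{8}$$

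These are the two equations in (2). Their linearizations at $\eta=0$ are

$$(1-\chi)\,da=\chi\,d\eta_2-\gamma\mu(vg^2)\,dy,$$

$$\theta^2\omega(g^2)\,dy=d\eta_1+\theta\big(1+\theta\omega(vg^2)\big)\,da+\theta^2\omega(vg^2)\,d\eta_2.$$

The first shows that $\ell'(a)$ has the sign of $\chi-1$. By convexity $\ell'(a)<0$, so $\chi<1$.

Conversely, any recovery solution has $\lambda=\ell(a)=q(a)$ and $\ell'(a)<0$. Hence $a<a_c$ and $q(a_c)>\ell(a_c)$. So $\theta>\theta_c$, and the solution is the crossing just found.

Eliminating $da$ and using (3) gives

$$dy/\Psi=d\eta_1+\theta(R^{-1}-1)\,d\eta_2.$$

Thus (8) is nondegenerate, and has a smooth solution $(a(\eta),y(\eta))$ near $\eta=0$. It still satisfies $y>m(a)$ and $\ell'(a)<0$. So $\ell>y(\eta)$ to the left of $a(\eta)$, and $q>y(\eta)$ to its right. Therefore $L(\eta)=y(\eta)$, which is (7). ∎

*Proof of Theorem 2.* Let $V=U_\phi$. Ky Fan's principle gives, for real $s$,

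$$s\|U^\top V\|_F^2\le\sum_{j\le r}\big[\lambda_j(M_\phi+sP)-\lambda_j(M_\phi)\big].$$

Lemma 1 holds for every deterministic sequence $j$, and all the eigenvalues are bounded w.h.p. It can therefore be averaged over $j$. For small fixed $s$ we obtain

$$\frac sr\|U^\top V\|_F^2\le\frac1r\sum_{j\le r}\Big[\max\{L(s,0),e_j\}-\max\{L(0),e_j\}\Big]+o_P(1). \tag{9}$$

If $\theta<\theta_c$, every bracket vanishes. Taking $s>0$ proves (i).

Now let $\theta>\theta_c$, with solution $(a,\lambda)$. The convex function $\ell$ has $\ell(a)=\lambda$ and $\ell'(a)<0$. The map $a'\mapsto\lambda_j(f_{a'}(\Sigma))$ is increasing and $v_+$-Lipschitz. So for each $\epsilon>0$ there is $\epsilon'>0$, independent of $j$ and $d$, such that

$$\lambda_j(f_a(\Sigma))\le\lambda-\epsilon\ \Rightarrow\ e_j\le\lambda-\epsilon',\qquad \lambda_j(f_a(\Sigma))>\lambda+\epsilon\ \Rightarrow\ e_j\ge\lambda+\epsilon'. \tag{10}$$

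For small $s>0$, the brackets in (9) are at most $L(s,0)-\lambda$, and at most a fraction $F_d(\lambda+\epsilon)$ of them are nonzero. For small $s<0$, all are nonpositive, and at least a fraction $F_d(\lambda-\epsilon)$ equal $L(s,0)-\lambda$. Dividing by $s$ and using (7) proves (ii).

For (iii), first let $\theta>\theta_c$. Since $\lambda>m(a)$, either hypothesis gives $\limsup\lambda_1(f_a(\Sigma))<\lambda$. By (10), $e_1<L(\eta)$ for small $\eta$ and large $d$. Uniformly over unit vectors $u$ in the span of $V$,

$$u^\top(\eta_1P+\eta_2\Sigma)u\le\lambda_1(M_\phi+\eta_1P+\eta_2\Sigma)-\lambda_r(M_\phi)=L(\eta)-L(0)+o_P(1). \tag{11}$$

Take $\eta=(\pm s,0)$ and $\eta=(0,\pm s)$, and let $s\downarrow0$ after $d\to\infty$. By (7), in spectral norm,

$$V^\top PV=\Psi I_r+o_P(1),\qquad V^\top\Sigma V=\theta\Psi(R^{-1}-1)I_r+o_P(1).$$

Hence $V^\top\Sigma_xV=(\theta\Psi/R)I_r+o_P(1)$. As $U^\top V$ is square, also $U^\top VV^\top U=\Psi I_r+o_P(1)$. So $\mathcal E(V,w)\to R$ uniformly in $w$.

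If $\theta<\theta_c$ and there are no isolated variances, then $\lambda_1(f_{a_c}(\Sigma))\le\ell(a_c)+o(1)$. So $e_1\to\min\ell$, and (11) holds for $\eta=(s,0)$ with right side $o_P(1)$. Thus $\|V^\top PV\|\to0$. Since $V^\top\Sigma_xV\succeq v_-I_r$, also $\mathcal E(V,w)\to0$ uniformly. ∎

### A.3 Proof of Theorem 3

**Step 1. A common parametrization.** Let $\bar v=\max K$. For $s>\bar v$, put

$$h_s(v)=\frac1{s-v},\qquad g_s=\frac{h_s}{\theta\omega(h_s)},\qquad a(s)=1+\gamma\mu(vg_s),$$

$$t(s)=a(s)\big(1-\theta\omega(h_s)\big),\qquad \chi(s)=\gamma\mu(v^2g_s^2).$$

Substitute $s=\lambda/(a-t)$ in (2). The recovery solutions for $\phi_t$ then correspond exactly to the $s>\bar v$ with $t(s)=t$ and $\chi(s)<1$, and $g=g_s$.

**Step 2. Monotonicity.** We claim that $\omega(g_s^2)$, $\omega(vg_s^2)$ and $\mu(vg_s)$ are nonincreasing in $s$, and that $\mu(vg_s^2)$ and $\mu(v^2g_s^2)$ are strictly decreasing.

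Each has the form $\pi(v^kg_s^l)$ with $\pi\in\{\mu,\omega\}$, and

$$-\frac1l\frac d{ds}\log\pi(v^kg_s^l)=\frac{\pi(v^kh_s^{l+1})}{\pi(v^kh_s^l)}-\frac{\omega(h_s^2)}{\omega(h_s)}.$$

The right side is the difference of the means of $h_s$ under two probability measures. The density of the second with respect to the first is proportional to $(d\omega/d\pi)\,v^{-k}h_s^{1-l}$. By Assumption 3, it is nonincreasing in all five cases.

Since $h_s$ is strictly increasing, Chebyshev's association inequality shows that the difference is nonnegative. In the last two cases, the density is strictly decreasing wherever it is positive. As $\mu$ is not a point mass, the difference is then positive. This proves the claim.

By (3), $R$ and $\Psi$ are strictly increasing in $s$ on the half-line where $\chi(s)<1$.

**Step 3. Parts (ii) and (iii).** Let $s_0$ be the solution for $t_0$. As $s\to\infty$, we have $g_s\to1/\theta$ and $t(s)\to1+\gamma\mu(v)/\theta>1$. So some $s_1>s_0$ has $t(s_1)=t_1$, and $\chi(s_1)<\chi(s_0)<1$. It is the solution for $t_1$, and Step 2 gives (ii).

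For $\phi_t$, the coordinates counted in $F_d(\lambda\pm\epsilon)$ are those with $\sigma_i^2>s\pm\epsilon/(a-t)$. Since $s_1>s_0$, for small $\epsilon$ the lower factor for $t_1$ in Theorem 2(ii) is at least the upper factor for $t_0$. This proves (iii) for $\theta>\theta_c(\phi_{t_0})$. For smaller $\theta$, it follows from Theorem 2(i).

**Step 4. Part (i).** Put $\theta_0=\theta_c(\phi_{t_0})$. It is positive, because $\chi(s)\ge\gamma\mu(v^2)/\theta^2$. Let $\theta\downarrow\theta_0$, with $s_0<s_1$ as above. As $a(s)$ is nonincreasing,

$$t_1-t_0\le a(s_0)\,\theta\,\omega(h_{s_0}-h_{s_1})\le a(s_0)\,\theta\,(s_1-s_0)\,\omega(h_{s_0}^2).$$

Cauchy–Schwarz and $\chi(s_0)<1$ give $a(s_0)\le1+\sqrt\gamma$. Since $t_0\ge0$, we have $h_{s_0}\le g_{s_0}$. Chebyshev's inequality gives

$$\omega(g_{s_0}^2)\le\frac{\mu(vg_{s_0}^2)}{\mu(v)}\le\frac1{\gamma v_-^2}.$$

So $s_1-s_0\ge\delta$ for a fixed $\delta>0$. Also $s_1$ stays bounded, because the limit of $t(s)$ in Step 3 is uniform for $\theta$ near $\theta_0$.

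Let $s'\ge\bar v+\delta$ be a limit point of $s_1$. At $\theta=\theta_0$ it satisfies $t(s')=t_1$ and $\chi(s')<\chi(s'-\delta/2)\le1$. Thus $\phi_{t_1}$ has a recovery solution at $\theta_0$, and so $\theta_c(\phi_{t_1})<\theta_0$. ∎

*Verification of Remark 1.* The equation $t(s)=0$ reads $\log\frac{s-1}{s-2}=1/\theta$. At its root,

$$\chi(s)>\gamma\int_1^2\frac{dv}{(s-v)^2}=4\gamma\sinh^2\frac1{2\theta}.$$

If the right side is at least one, the autoencoder has no recovery solution at $\theta$ or slightly above it. Hence $\theta<\theta_c(\phi_0)$.

For masking, let $\gamma\le\theta^2/3$. Then

$$\chi(3)=\frac{\gamma\,(11/2-6\log2)}{\theta^2\log^22}<1,\qquad t(3)=\Big(1+\frac{\gamma(3\log2-1)}{\theta\log2}\Big)(1-\theta\log2)<1.$$

As in Step 3, some $s>3$ is a solution for $t=1$. ∎

*Verification of Remark 2.* Step 1 does not use Assumption 3. Here $g_s(2)=1/\theta$, while $g_s(1)=(s-2)/(\theta(s-1))$ increases with $s$. So $\chi$ increases in $s$, and $R$ and $\Psi$ decrease. Finally, $t(s)=0$ at $s=2+\theta$, whereas $t(s)=1$ forces $s>2+\theta$. ∎

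## Appendix B. Omitted Proofs for Section 4

*Proof of Theorem 4.* **(i)** For any recovery solution, (3), Cauchy–Schwarz and $\mu(g)=1/\theta$ give

$$1-R=\mu\big((\gamma v^2+\theta Rv)g^2\big)\ge\Big[\theta^2\mu\Big(\frac1{\gamma v^2+\theta Rv}\Big)\Big]^{-1}. \tag{12}$$

So the left side of (4) is at least one at this $R>0$. It is strictly decreasing in $R$ and equals $\theta^2/\theta_*^2$ at zero. Hence $\theta>\theta_*$ and $R\le R_*$.

**(ii)** The profile $\phi_*$ is admissible, since $\phi_*(v_0)=0$. Put $\lambda=Q(v_0)$. As $Q$ increases, $\lambda+\phi_*(v)-a_*v=a_*/g_*(v)$ on $K$. By (4),

$$\theta\mu(g_*)=1,\qquad \mu\big((\gamma v^2+\theta R_*v)g_*^2\big)=1-R_*.$$

So $(a_*,\lambda)$ is a recovery solution with $R=R_*$. Moreover, $a_*v-\phi_*(v)\le\lambda-a_*/g_*(v)$ on all of $[v_-,v_+]$, so Theorem 2(iii) applies.

The equality $R=R_*$ forces equality in (12), which requires $g$ to be proportional to the strictly decreasing function $g_*$. For $\phi_t$, the function $g$ is increasing. This proves strictness.

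**(iii)** We use Zhang and Mondelli (2024, Theorem 4.2), with the identity as the covariance across samples. In our notation, it states that for almost every $\theta$, the vector $\mathbf z\in\mathbb R^n$ of latent variables satisfies

$$n^{-2}\,\mathbb E\big\|\mathbf z\mathbf z^\top-\mathbb E[\mathbf z\mathbf z^\top\mid X]\big\|_F^2\to1-R_*^2.$$

Their fixed-point equations reduce to (4). The left side is monotone in the signal strength, and $R_*$ is continuous in $\theta$. So the limit holds for every $\theta$, and for convergent sequences of signal strengths. By exchangeability, the least mean squared error for any one product $z_iz_j$, $i\ne j$, also tends to $1-R_*^2$.

Let $\rho=\operatorname{Corr}^2(\hat f(x),z\mid X,u)$, taken to be zero for a constant feature, and put $c=\mathbb E\rho$. Fix $m\ge2$ and draw $m$ further samples, with latent vector $\zeta\in\mathbb R^m$. Let $\mathbf f\in\mathbb R^m$ be the empirically centered values of $\hat f$ on them, and let $\Pi$ project onto the span of $\mathbf f$. Conditionally on $(X,u)$, Cauchy–Schwarz gives

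$$\mathbb E[\zeta^\top\Pi\zeta]\ge\frac{(\mathbb E\langle\mathbf f,\zeta\rangle)^2}{\mathbb E\|\mathbf f\|^2}=(m-1)\rho.$$

Since $\mathbb E\|\zeta\|^4=m^2+2m$, it follows that

$$m^{-2}\,\mathbb E\|\zeta\zeta^\top-cm\Pi\|_F^2\le1-c^2+4/m.$$

The matrix $cm\Pi$ is an estimator based on $n+m$ samples. Its off-diagonal entries alone make the left side at least $(1-1/m)(1-R_*^2)-o(1)$. Letting $d\to\infty$ and then $m\to\infty$ gives $\limsup c\le R_*$.

Equality for $\phi_*$ follows from (ii), because $u/\|u\|$ is uniform on the sphere and $\|u\|\to1$. ∎

## Appendix C. Useful Lemmas

Let $Y$ be $p\times n$ with independent, standardized, uniformly sub-Gaussian entries, where $p/n\to\gamma\in(0,\infty)$. Let $T\succeq0$ be deterministic with bounded norm. Assume its spectral distribution tends to $\pi\ne\delta_0$, and put $\tau_+=\max\operatorname{supp}\pi$. With $H=I-\mathbf 1\mathbf 1^\top/n$, define

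$$\mathcal G(T)=\frac{HY^\top TYH}{n-1},\qquad \psi(\alpha)=\alpha+\gamma\int\frac{\alpha\tau}{\alpha-\tau}\,\pi(d\tau)\quad(\alpha>\tau_+).$$

The function $\psi$ is strictly convex. Let $\alpha_c=\inf\{\alpha>\tau_+:\psi'(\alpha)>0\}$. We use three published results.

**(F1)** The spectral distribution of $\mathcal G(T)$ converges to the generalized Marchenko–Pastur law (Bai and Zhou, 2008). The right endpoint of its support is $\inf_{\alpha>\tau_+}\psi(\alpha)$ (Silverstein and Choi, 1995).

**(F2)** Let $Y$ be Gaussian, and let $\alpha>\alpha_c$ stay a fixed distance from the spectrum of $T$. Then w.h.p. $\mathcal G(T)$ has no eigenvalue in some fixed neighborhood of $\psi(\alpha)$, and has as many eigenvalues above $\psi(\alpha)$ as $T$ has above $\alpha$. This is exact separation (Bai and Silverstein, 1999), combined with the description of the support by Silverstein and Choi. By rotation invariance, centering only replaces $n$ by $n-1$.

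**(F3)** Let $\Xi$ be a sum of independent, centered, symmetric $k\times k$ matrices, each of norm at most $L_0$. Put $\varsigma^2=\|\mathbb E\Xi^2\|$ and $\varsigma_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E|\langle u,\Xi w\rangle|^2$. With probability at least $1-ke^{-t}$, the spectra of $\Xi$ and of a Gaussian matrix with the same covariance are within Hausdorff distance

$$C\big(\varsigma_*t^{1/2}+L_0^{1/3}\varsigma^{2/3}t^{2/3}+L_0t\big).$$

This is the spectrum universality theorem of Brailovskaya and van Handel (2024).

**Lemma 3 (Sample eigenvalues of sublinear index).** *If $1\le j=o(n)$ and $\lambda_j(T)\to\beta$, then $\lambda_j(\mathcal G(T))\to\inf_{\alpha>\beta}\psi(\alpha)$ in probability.*

*Proof.* We first extend (F2) to sub-Gaussian $Y$. Let $Y_0$ be an independent standard Gaussian matrix, and put $Y_\vartheta=Y_0\cos\vartheta+Y\sin\vartheta$ for $0\le\vartheta\le\pi/2$.

Fix $\vartheta$. Truncating the entries at $\log n$ and standardizing them again changes $Y_\vartheta$ by $o_P(1)$ in norm. After this truncation, apply (F3) to the symmetric dilation of $T^{1/2}Y_\vartheta H/\sqrt{n-1}$, with one summand for each entry of $Y_\vartheta$. Here $\varsigma=O(1)$, $\varsigma_*=O(n^{-1/2})$ and $L_0=O(n^{-1/2}\log n)$. Taking $t=2\log(p+n)$ and using (F2), w.h.p. no singular value lies within $\delta$ of $\sqrt{\psi(\alpha)}$. The constant $\delta>0$ does not depend on $\vartheta$.

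W.h.p. $\|Y\|+\|Y_0\|=O(\sqrt n)$, so the singular values are $O(1)$-Lipschitz in $\vartheta$. A fixed finite grid then shows that none of them crosses $\sqrt{\psi(\alpha)}$. Hence the count in (F2) holds for $Y$.

Now note that $\beta\ge\tau_+$, and that $\mathcal G$ is linear and monotone in $T$.

*Upper bound.* Let $T'$ be $T$ with its eigenvalues capped at $\lambda_j(T)$. Then $T-T'$ has rank less than $j$, and the spectral distribution of $T'$ still tends to $\pi$. For any $\alpha>\max\{\beta,\alpha_c\}$, w.h.p.

$$\lambda_j(\mathcal G(T))\le\lambda_1(\mathcal G(T'))\le\psi(\alpha).$$

Let $\alpha$ decrease to $\max\{\beta,\alpha_c\}$.

*Lower bound.* If $\beta\le\alpha_c$, it follows from (F1) and $j=o(n)$. Otherwise, form $T''\preceq T$ by keeping the top $j$ eigenvalues and capping the others at $\tau_+$. Its spectral distribution also tends to $\pi$. For $\alpha\in(\alpha_c,\beta)$, separation gives, w.h.p.,

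$$\lambda_j(\mathcal G(T))\ge\lambda_j(\mathcal G(T''))>\psi(\alpha).$$

Let $\alpha\uparrow\beta$. ∎
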